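\documentclass[12pt,a4paper]{article}
\usepackage[cm]{fullpage}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}

\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\dt}{\,\mathrm{d}t}
\newcommand{\dr}{\,\mathrm{d}r}
\newcommand{\Tc}{T_{\mathrm{c}}}
\newcommand{\al}{a_{\mathrm{l}}}
\newcommand{\au}{a_{\mathrm{u}}}
\newcommand{\Cz}{C_{\mathrm{z}}}

\title{\LARGE\bf A Short Proof of the Reduction of Two-Sided Semi-Infinite
Constraints in Parametrized Model Predictive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider trajectories spanned by finitely many basis functions that are
orthonormal on $[0,\infty)$ and solve a linear time-invariant differential
equation. Muehlebach and D'Andrea showed that a negative lower bound and a
positive upper bound on such a trajectory hold for all times once both hold on
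a compact interval, which does not depend on the trajectory. These notes derive
their result, under the same assumptions, from a one-line estimate. A separate
argument gives a sufficient interval length in closed form.
\end{abstract}

\section{Outline}
Sec.~\ref{Sec:Not} states the assumptions. Sec.~\ref{Sec:Red} proves the
reduction of the semi-infinite constraint to a compact interval,
\cite[Props.~9.1 and 9.2]{MD18}. We regard this as the main result of
\cite{MD18}, since the constraint sampling and the constraint check proposed
there both rest on it. The proof compares the late values of a trajectory with
its supremum over the whole half-line, where orthonormality applies directly.
It is complete within Sec.~\ref{Sec:Red}, which ends with a comparison to
earlier proofs. The last two sections are supplements. Sec.~\ref{Sec:Len}
expresses a sufficient interval length through the decay rates of the basis
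functions, and Sec.~\ref{Sec:Act} relates the reduction to the active-set
method of \cite{MD18} and its convergence.

\section{Notation}\label{Sec:Not}
The Euclidean norm and the matrix norm it induces are written as $|\cdot|$, and
$I_s$ is the identity matrix of size $s$. The basis functions are the
components of $\tau:[0,\infty)\to\mathbb{R}^s$. As in \cite{MD18}, two
assumptions are made:
\begin{itemize}
\item[A1)] The components of $\tau$ are square integrable and orthonormal, that
is, $\int_0^\infty \tau\tau\T\dt=I_s$.
\item[A2)] There is a matrix $M\in\mathbb{R}^{s\times s}$ with
$\dot\tau=M\tau$ on $[0,\infty)$.
\end{itemize}
A parameter vector $\eta\in\mathbb{R}^s$ determines a trajectory $f$, for which
we write
\begin{equation}
f(t):=\tau(t)\T\eta,\qquad \|f\|_\infty:=\sup_{t\geq 0}|f(t)|.
\end{equation}
In model predictive control, $f$ stands for a linear combination of predicted
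states and inputs.

\section{Reduction to a compact interval}\label{Sec:Red}
Symmetric and asymmetric bounds are both handled by the following estimate.

\begin{lemma}\label{Lem:Tail}
Let Assumptions A1 and A2 hold and let $\rho\in(0,1)$. Then $M$ is Hurwitz,
every trajectory is bounded, and there is a time $\Tc>0$ such that
\begin{equation}
|f(t)|\leq\rho\,\|f\|_\infty,\qquad\forall t\geq\Tc,\quad
\forall\eta\in\mathbb{R}^s. \label{eq:tail}
\end{equation}
\end{lemma}
\begin{proof}
Let $M\T w=\lambda w$ with $w\in\mathbb{C}^s$, $|w|=1$. By A2,
$\tau(t)\T w=e^{\lambda t}\tau(0)\T w$. By A1 this function has $L^2$-norm one,
which forces $\operatorname{Re}\lambda<0$. Hence $\tau(t)=e^{Mt}\tau(0)$ decays
exponentially, so that $f$ is bounded and $\kappa:=\int_0^\infty|\tau|\dt$ is
finite.

Assumption A1 also gives $\eta=\int_0^\infty\tau f\dt$, and therefore
\begin{equation}
|f(t)|=\Big|\tau(t)\T\int_0^\infty\tau(r)f(r)\dr\Big|
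\leq\kappa\,|\tau(t)|\,\|f\|_\infty. \label{eq:key}
\end{equation}
Choose $\Tc>0$ such that $\kappa|\tau(t)|\leq\rho$ for all $t\geq\Tc$.
\end{proof}

\subsection{Symmetric bounds}
\begin{proposition}[{\cite[Prop.~9.1]{MD18}}]\label{Prop:Sym}
Under Assumptions A1 and A2 there is a time $\Tc>0$ with
\begin{equation}
\|f\|_\infty=\max_{t\in[0,\Tc]}|f(t)|,\qquad\forall\eta\in\mathbb{R}^s.
\label{eq:sym}
\end{equation}
Any $\Tc$ satisfying \eqref{eq:tail} for some $\rho\in(0,1)$ has this property.
\end{proposition}
\begin{proof}
The case $f=0$ is trivial. Otherwise \eqref{eq:tail} bounds $|f|$ on
$[\Tc,\infty)$ by a constant strictly below $\|f\|_\infty$, so the supremum is
that of the continuous function $|f|$ on $[0,\Tc]$.
\end{proof}

\subsection{Asymmetric bounds}
\begin{proposition}[{\cite[Prop.~9.2]{MD18}}]\label{Prop:Asym}
Let Assumptions A1 and A2 hold and let $\al<0<\au$ be real numbers. Then there
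is a time $\Tc>0$, depending only on $\tau$ and on the ratio $\au/|\al|$, such
that for every $\eta\in\mathbb{R}^s$,
\begin{equation}
\al\leq f\leq\au\ \text{ on }[0,\Tc]\qquad\Longrightarrow\qquad
\al\leq f\leq\au\ \text{ on }[0,\infty). \label{eq:asym}
\end{equation}
\end{proposition}
\begin{proof}
Let $a_{\min}$ and $a_{\max}$ be the smaller and the larger of $|\al|$ and
$\au$. Fix $\rho\in(0,1)$ with $\rho\leq a_{\min}/a_{\max}$ and take any $\Tc$
satisfying \eqref{eq:tail}. If the bounds hold on $[0,\Tc]$, then
$\|f\|_\infty\leq a_{\max}$ by \eqref{eq:sym}. For $t\geq\Tc$, \eqref{eq:tail}
now gives $|f(t)|\leq\rho\,a_{\max}\leq a_{\min}$.
\end{proof}

\subsection{Comparison with earlier proofs}
The proof of Prop.~\ref{Prop:Sym} in \cite{MD18} starts from the exponential
decay of $\tau$. It then estimates a Gram matrix to obtain linear independence
on an auxiliary interval, bounds the maximum of $|f|$ on that interval from
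below by continuity and compactness on the sphere $|\eta|=1$, and compares this
bound with the decay. For Prop.~\ref{Prop:Asym}, a companion system and a
further Lyapunov function are introduced.

The discrete-time counterpart is the finite determination of maximal output
admissible sets, due to Gilbert and Tan \cite[Thm.~4.1]{GT91} and applied to
basis functions in \cite{MD19}. It follows the same plan: observability bounds
the states that are admissible on an initial window, and stability then
controls the later outputs. Ossareh and Kolmanovsky \cite{OK23} give two more
discrete-time proofs. One uses Lyapunov level sets. The other expands high
powers of the system matrix in low ones, shows through a companion recursion
that the coefficients tend to zero, and concludes by induction over time.

Each of these arguments has to infer the future of a trajectory from a finite
window. Estimate \eqref{eq:key} removes that step, because it uses the whole
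half-line, on which the Gram matrix is the identity.\footnote{Orthonormality is
only a normalization. Linearly independent, square integrable functions
satisfying A2 can be orthonormalized by a constant change of basis, which
preserves A2 and their span.} Of the ingredients listed above, only the decay
of $\tau$ remains. Inequality \eqref{eq:key} itself is a form of the classical
bound of an orthogonal expansion by its Lebesgue function, and locating a
supremum through a bound of type \eqref{eq:tail} is familiar from the theory of
weighted polynomials \cite{MS85}. What is added here is the observation that
these two devices suffice for both propositions.

\section{Length of the interval}\label{Sec:Len}
The time $\Tc$ in \eqref{eq:tail}, and hence in both propositions, can be
chosen from the real parts of the eigenvalues of $M$. We borrow from
\cite[Thm.~1]{OK23} the idea of using the Cayley--Hamilton theorem to write an
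output as a combination of earlier values with small coefficients. Taking one
long time step for each eigenvalue makes these coefficients explicit.

\begin{proposition}\label{Prop:Len}
Let Assumptions A1 and A2 hold, let $\rho\in(0,1)$, and let
$\lambda_1,\dots,\lambda_s$ be the eigenvalues of $M$, counted with algebraic
multiplicity. With $q:=(1+\rho)^{1/s}-1$, \eqref{eq:tail} holds for
\begin{equation}
\Tc:=\ln\Big(\frac{1}{q}\Big)\sum_{j=1}^s\frac{1}{|\operatorname{Re}\lambda_j|}
\;\leq\;\ln\Big(\frac{2s}{\rho}\Big)
\sum_{j=1}^s\frac{1}{|\operatorname{Re}\lambda_j|}. \label{eq:Tc}
\end{equation}
\end{proposition}
\begin{proof}
Put $h_j:=\ln(1/q)/|\operatorname{Re}\lambda_j|>0$ and
$\mu_j:=e^{\lambda_jh_j}$. Then $\sum_jh_j=\Tc$, and $|\mu_j|=q$ since $M$ is
Hurwitz. In
\begin{equation}
e^{Mh_j}-\mu_jI_s=(M-\lambda_jI_s)\int_0^{h_j}e^{\lambda_j(h_j-r)}e^{Mr}\dr,
\qquad j=1,\dots,s,
\end{equation}
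all matrices commute, so the Cayley--Hamilton theorem yields
$\prod_j(e^{Mh_j}-\mu_jI_s)=0$. For $t\geq\Tc$ we multiply this product by
$\eta\T$ from the left and by $\tau(t-\Tc)$ from the right. Expanding gives
\begin{equation}
f(t)=-\sum_{\emptyset\neq S\subseteq\{1,\dots,s\}}
\Big(\prod_{j\in S}(-\mu_j)\Big)\,f\Big(t-\sum_{j\in S}h_j\Big).
\end{equation}
The moduli of the coefficients sum to $(1+q)^s-1=\rho$, which proves
\eqref{eq:tail}. The inequality in \eqref{eq:Tc} follows from
$q\geq\ln(1+\rho)/s\geq\rho/(2s)$.
\end{proof}

Logarithmic growth in the ratio of the bounds cannot be avoided in general. The
basis $\tau(t)=\sqrt2\,e^{-t}(1,1-2t)\T$ satisfies A1 and A2, and its span
contains $f(t)=(1-t/\Tc)e^{-t}$. This trajectory takes values in $[0,1]$ on
$[0,\Tc]$, whereas $f(\Tc+1)=-e^{-\Tc-1}/\Tc$. For $\au=1$ and $\al=-\rho$,
\eqref{eq:asym} therefore requires
$\Tc+\ln\Tc+1\geq\ln(1/\rho)$.\footnote{In the formula for $\hat t$ that closes
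the proof of \cite[Prop.~9.2]{MD18}, the term $2\ln(|\au|/|\al|)$ should carry
the opposite sign. The existence statement is not affected.} No optimality in
$s$ is claimed. Related $L^2$-estimates for exponentially weighted exponential
sums, on intervals that grow linearly with the number of terms, are given in
\cite[Thm.~3.1]{Erd16} and \cite[Lemma~3.3]{Zha26}.

\section{Relation to the active-set method}\label{Sec:Act}
Let A1 and A2 hold. The method of \cite[Sec.~4]{MD18} addresses the problem
\begin{align}
\hat J(I_c):=\min~&z\T Hz \label{eq:opt}\\
\text{s.t.}~&A_{\mathrm{eq}}z=b_{\mathrm{eq}},\quad
l_{\mathrm{b}}\leq(I_{n_c}\otimes\tau(t))\T\Cz z\leq l_{\mathrm{u}},\quad
\forall t\in I_c,\nonumber
\end{align}
where $I_c\subseteq[0,\infty)$, $\otimes$ is the Kronecker product,
$l_{\mathrm{b}}<0<l_{\mathrm{u}}$ componentwise in $\mathbb{R}^{n_c}$, and $H$
is symmetric with smallest eigenvalue $\sigma>0$. We assume feasibility, so
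that there is a unique minimizer $z^*$. Let $v(z,t)\geq0$ be the largest amount
by which $z$ violates one of the inequalities at time $t$, and let
$v(z):=\sup_{t\in I_c}v(z,t)$.

For $I_c=[0,\infty)$, a largest violation can be found in a fixed compact
interval. Indeed, take $\Tc$ from \eqref{eq:tail}, with $\rho$ not exceeding
the ratio $a_{\min}/a_{\max}$ of any row. Widening all bounds by
$\delta:=\max_{t\in[0,\Tc]}v(z,t)$ does not decrease these ratios. The proof of
Prop.~\ref{Prop:Asym} thus applies to each widened row and gives $v(z)=\delta$.

Step $k=0,1,\dots$ of the method computes the minimizer $z^k$ for a finite set
$I_c^k\subseteq I_c$. If $v(z^k)=0$, then $z^k=z^*$ and the method stops.
Otherwise $I_c^{k+1}$ is formed by keeping the instants at which an inequality
is active and adding a violated instant $t_k\in I_c$, possibly with finitely
many others. For completeness we record a version of \cite[Prop.~4.1]{MD18}.
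The telescoping argument is the one used there. The statement differs in that
$|\Cz|^2$ replaces the factor $4$,\footnote{Some dependence on $\Cz$ is
necessary: scaling $\Cz$, $l_{\mathrm{b}}$, $l_{\mathrm{u}}$, and $\epsilon$ by
a common positive factor leaves the iteration unchanged.} and in that
convergence is asserted under an explicit rule for choosing $t_k$, of the kind
used for example in \cite{OT23}.

\begin{proposition}
In the above setting, let $c_\tau:=\sup_{t\in I_c}|\tau(t)|^2$ and
$\epsilon>0$. The number of steps with $v(z^k,t_k)\geq\epsilon$ is at most
\begin{equation}
\frac{c_\tau|\Cz|^2\,(\hat J(I_c)-\hat J(I_c^0))}{\sigma\epsilon^2}.
\label{eq:steps}
\end{equation}
If the method does not stop and $v(z^k,t_k)\geq\theta\,v(z^k)$ for all $k$ and
a fixed $\theta\in(0,1]$, then $z^k\to z^*$ and $\hat J(I_c^k)\to\hat J(I_c)$.
\end{proposition}
\begin{proof}
By convexity, $z^k$ remains optimal when the finitely many inactive instants
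are discarded. As $z^{k+1}$ satisfies the constraints that are kept, the
difference $d:=z^{k+1}-z^k$ obeys $(z^k)\T Hd\geq0$, whence
$\sigma|d|^2\leq\hat J(I_c^{k+1})-\hat J(I_c^k)$. Since $v(z^{k+1},t_k)=0$,
\begin{equation}
v(z^k,t_k)^2\leq c_\tau|\Cz|^2|d|^2\leq
\sigma^{-1}c_\tau|\Cz|^2\big(\hat J(I_c^{k+1})-\hat J(I_c^k)\big).
\end{equation}
Summing over $k$ and using $\hat J(I_c^k)\leq\hat J(I_c)$ gives
\eqref{eq:steps} and, under the rule for $t_k$, $v(z^k)\to0$. The iterates are
bounded because $\sigma|z^k|^2\leq\hat J(I_c)$. Every accumulation point is
then feasible for \eqref{eq:opt} with cost at most $\hat J(I_c)$, and so equals
$z^*$.
\end{proof}

\begin{thebibliography}{9}

\bibitem{Erd16}
T.~Erd\'elyi.
\newblock Inequalities for exponential sums.
\newblock arXiv:1602.02315, 2016.

\bibitem{GT91}
E.~G. Gilbert and K.~T. Tan.
\newblock Linear systems with state and control constraints: the theory and
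application of maximal output admissible sets.
\newblock {\em IEEE Transactions on Automatic Control}, 36(9):1008--1020, 1991.

\bibitem{MS85}
H.~N. Mhaskar and E.~B. Saff.
\newblock Where does the sup norm of a weighted polynomial live?
\newblock {\em Constructive Approximation}, 1:71--91, 1985.

\bibitem{MD18}
M.~Muehlebach and R.~D'Andrea.
\newblock On the approximation of constrained linear quadratic regulator
problems and their application to model predictive control -- supplementary
notes.
\newblock arXiv:1803.05510, 2018.

\bibitem{MD19}
M.~Muehlebach and R.~D'Andrea.
\newblock A method for reducing the complexity of model predictive control in
robotics applications.
\newblock arXiv:1903.07648, 2019.

\bibitem{OK23}
H.~R. Ossareh and I.~Kolmanovsky.
\newblock On complexity bounds for the maximal admissible set of linear
time-invariant systems.
\newblock arXiv:2302.02246, 2023.

\bibitem{OT23}
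A.~Oustry and M.~Tacchi.
\newblock Minimal-time nonlinear control via semi-infinite programming.
\newblock arXiv:2307.00857, 2023.

\bibitem{Zha26}
R.~Zhang.
\newblock Optimal extrapolation bounds for sparse Fourier sums.
\newblock arXiv:2607.10501, 2026.

\end{thebibliography}

\end{document}
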